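# On Local Proof Systems for #QBF

Claude

*Autonomous unpublished manuscript*

## Abstract

The #QBF problem asks for the number of winning strategies of a quantified Boolean formula (QBF). Chede, Chew, Krishan and Shukla recently introduced the line-based #QBF proof system Q-MICE. They asked for a genuine lower bound, and suggested strengthening the system with further rules and with counts written as arithmetic circuits.

In this paper, we prove a lower bound for a broad class of such extensions. We study *local derivations*, which add and multiply counts along arbitrary bijections between sets of strategies. Their *locality* bounds the bit length of the counts taken as axioms and the number of plays that the composed bijections inspect. We construct ∃∀∃-QBFs of size $O(n)$ for which every derivation of locality at most $2^n$ needs $2^{\Omega(n)}$ additions, although the count itself has a $\{+,\times\}$-circuit of size $O(n^3)$. In particular, Q-MICE needs $2^{\Omega(n)}$ lines even with decomposition, caching, symmetry, free side proofs and an oracle for all counts of at most $2^{n/2}$ bits. The proof lifts a circuit for one integer to a monotone circuit for a polynomial. We also show that a bound on locality is necessary: with $O(n)$ nested steps that inspect two plays at a time, the same QBFs have derivations of polynomial size.

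## 1 Introduction

Counting the winning strategies of a QBF (#QBF) differs from propositional model counting (#SAT) in a basic way: the answer can have exponentially many digits. A short proof cannot write such a number down, but it can assemble it from the counts of other formulas. The proof system Q-MICE of Chede, Chew, Krishan and Shukla [8] does so with sums (its composition rules) and products (its join rule). Its authors suggest writing counts as arithmetic circuits and adding further sound rules, such as the decomposition rule of the solver d4-QBF [6]. They leave open a *genuine* lower bound [1], that is, one not inherited from propositional reasoning.

In this paper, we ask how far such additions can go. Every Q-MICE step is justified by a bijection between sets of strategies, and this bijection can be followed by looking at a few plays of a strategy. The witness assignments in the composition rules are an example. We take this property as the definition of a semantic system of *local derivations* (Section 3). It covers Q-MICE, decomposition, caching and symmetry. Side proofs cost nothing, and any count of moderate bit length may be assumed without proof. Lower bounds for it are therefore genuine in a strong sense.

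The main contribution is a family of ∃∀∃-QBFs of size $O(n)$ that need $2^{\Omega(n)}$ Sum steps in every derivation of locality at most $2^n$ (Theorem 17). Both exponents are optimal up to constant factors, and no such bound holds for two quantifier blocks. A genuine lower bound for Q-MICE and the extensions above follows (Corollary 18).

The counts of these QBFs have $\{+,\times\}$-circuits of size $O(n^3)$, so the hardness cannot be read off the number. Instead, we prove a lifting theorem (Theorem 13). For a class of QBFs whose count has the form $f(2^K)$, with $K$ large, a short local derivation must compute the whole polynomial $f$, and must do so monotonically.

We complement this with an upper bound (Theorem 20). If each universal variable may be handled by a step that inspects two plays at a time, then derivations are essentially as short as the smallest circuit for the count. All our results concern rules that add and multiply. Rules that subtract counts are not covered.

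**Related work:** The lower bounds in [8] are for a naive system and for expansion-based systems. They come from the number of strategies and from the size of the expansion. For #SAT, lower bounds for KCPS and MICE can be obtained from a decision-DNNF over the variables of the formula [5, 2]. This method does not apply directly here, because one line may stand for exponentially many different parts of a strategy. Granting oracles in order to isolate the hardness caused by quantifiers follows Chen [10] and [1].

Our hard polynomial is a univariate form of the one used by Cavalar, Borém Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [7] to separate monotone from depth-three circuits. Lemmas 15 and 16 adapt their rectangle argument, which builds on [14, 13]. That shallow decision trees produce only dyadic probabilities is a familiar tool, for example in Viola's bit-probe lower bounds [16]. Lemma 14 absorbs negative terms into a large positive one, in the spirit of Hrubeš [12]. The new ingredients are the proof model and the lifting theorem.

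## 2 Preliminaries

A **game** is a finite rooted tree whose inner nodes are labelled ∃ or ∀ and whose leaves are labelled 0 or 1. We identify a QBF with its assignment tree. Its matrix may be any Boolean function unless we say that it is a CNF.

A **model-tree** of a game $G$ is a subtree that contains the root, one child of each of its ∃-nodes, all children of each of its ∀-nodes, and only 1-leaves. Its root-to-leaf paths are its **plays**. We write $W(G)$ for the set of model-trees and $\#G=|W(G)|$ for the **count**. For a QBF, model-trees correspond to winning tuples of Skolem functions. The games $G_1+G_2$ and $G_1\times\dots\times G_m$ place the given games below a new ∃-root and a new ∀-root, respectively. Their counts are the sum and the product of the given counts.

For a finite family $(\ell_i)_{i\in I}$ of non-negative integers, define
$$\mathrm{Cube}\big((\ell_i)_{i\in I}\big):=\exists i\ \forall u\ \exists x\,.\ (i\in I)\wedge(x\to u<\ell_i).$$
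Here $x$ is a single variable, while $i$ and $u$ are sufficiently long blocks of variables read as binary numbers. A model-tree consists of an index $i\in I$ and the values of $x$ for $u<\ell_i$. The model-trees therefore form a disjoint union of cubes $\{0,1\}^{\ell_i}$, and *a play reveals the index and at most one bit*. For a polynomial $f(z)=\sum_{i\in I}z^{b_i}$, where exponents may repeat, put
$$\Gamma_{f,K}:=\mathrm{Cube}\big((Kb_i)_{i\in I}\big),\qquad\text{so that}\qquad \#\Gamma_{f,K}=f(2^K).$$

**Example 1.** Let $\Psi:=\exists a\,\forall u_1\dots u_n\,\exists x\,.\,(x\to a)$ and $K=2^n$. There is one model-tree with $a=0$, and there are $2^K$ with $a=1$. Thus $\Psi=\Gamma_{1+z,K}$.

A **$\{+,\times\}$-circuit** has binary sum and product gates and the constant 1 as its only input. A **counting circuit** may also use arbitrary positive integer constants and product gates of any fan-in. Parallel wires are allowed, and every gate must contribute to the output.

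The **unfolding** of a counting circuit is the game obtained by duplicating shared gates. The output becomes the root, sums become ∃-nodes and products become ∀-nodes. A constant $c$ becomes an ∃-node with $c$ children, all of them 1-leaves. The count of the unfolding is the value of the circuit.

We use two known facts.

**Fact 2** (see [4]). *Suppose that at every input of a Boolean function, some set of at most $\lambda$ input bits determines its value. Then the function has a decision tree of depth at most $\lambda^2$.*

**Fact 3** ([13, proof of Theorem 1]). *Let $\mathcal X,\mathcal Y$ be families of subsets of $\{1,\dots,j\}$ with $|X\cap Y|\ne1$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Then $\mathcal X\times\mathcal Y$ contains at most $2^j$ of the $3^j$ pairs of disjoint sets.*

## 3 Local Proof Systems for #QBF

### 3.1 Inference rules

We first measure how much of a strategy a bijection has to inspect.

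**Definition 4** (Spread and overhead). Let $F:W(G)\to W(G')$ and $S\in W(G)$. A set $P$ of plays of $S$ **forces** a set $P'$ of plays of $F(S)$ if $F(S')$ contains $P'$ for every $S'\in W(G)$ that contains $P$. The map $F$ has **spread** $d\ge1$ and **overhead** $k\ge0$ if, for all $S$ and all $t\ge1$, any $t$ plays of $F(S)$ are forced by at most $dt+k$ plays of $S$.

Intuitively, the overhead pays for deciding which case we are in, and the spread pays for translating each play.

**Definition 5** (Local derivation). A **local derivation** of a true QBF $\Phi$ is a sequence of games with positive counts that ends in $\Phi$. Each line $G$ is obtained by one of the following rules, where the premises $G_j$ are earlier lines.

- **Axiom.** $G$ is arbitrary.
- **Sum.** There is a bijection $W(G)\to W(G_1+G_2)$.
- **Product.** There is a bijection $W(G)\to W(G_1\times\dots\times G_m)$, where $m\ge1$ and premises may repeat.

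The **locality** $\lambda(G)$ of an axiom is the number of bits of $\#G$. For a step whose bijection has spread $d$ and overhead $k$, it is $d\cdot\max_j\lambda(G_j)+k$. The locality of the derivation is $\lambda(\Phi)$. We assume that every line is used.

The definition is deliberately generous. Lines may have any size, bijections need not be efficiently computable, and the representation of counts plays no role. Caching is the reuse of a line.

For instance, take $\Psi$ from Example 1. The branch $a=0$ is an axiom with count 1. The branch $a=1$ is a product of $K$ copies of the axiom $\exists x.\top$. One Sum step then gives $\Psi$ with locality 2.

Every true QBF with $n$ variables and at most two blocks has a derivation of locality at most $n+1$ with no Sum steps. An ∃∀-QBF has count at most $2^n$, so it is an axiom. A ∀∃-QBF is the product of its existential subformulas, each of which is an axiom.

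### 3.2 Q-MICE and its extensions

A Q-MICE claim $(Q.\phi|_\rho,A,c)$ consists of a QBF restricted by an assignment $\rho$ to some universal variables, a set $A$ of Skolem functions for some existential variables, and a number $c$. It asserts that
$$Q.\phi|_\rho\wedge\bigwedge_{x\in\mathit{vars}(A)}\big(x\leftrightarrow A(x)\big)$$
has count $c$. We identify the claim with this QBF. We need only the following properties of the rules of [8].

- The *axiom rule* applies when $\rho$ and $A$ turn $\phi$ into a tautology.
- The *join rule* multiplies the counts for $y=0$ and $y=1$, for a universal variable $y$. All existential variables to the left of $y$ must be fixed by $A$.
- The three *composition rules* add the counts of claims with the same prefix. Witness assignments show that their sets of strategies are disjoint. (For soundness, these must be consistent with $\rho$.) An absence of models proof shows that the sets cover the strategies of the conclusion.

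**Proposition 6.** *After lines with count 0 are discarded, the following inferences can be carried out by steps of spread 1. The overhead is 0 except in item 2.*

1. *Branching on the outermost variable, and the join rule.*
2. *Partition: $W(G)$ is the disjoint union of $W(G_1),\dots,W(G_m)$, for QBFs with the same prefix. This takes $m-1$ Sum steps and total overhead $m-1$. It includes the composition rules and, for $m=1$, every change of the matrix that preserves the winning strategies.*
3. *The axiom rule of Q-MICE, as a Product of axioms with count at most 2.*
4. *Decomposition of $Q.\phi_1\wedge\phi_2$, where $\phi_1,\phi_2$ share no existential variable. The existential variables are divided between the two factors, and both keep all universal variables.*
5. *Symmetry: renaming or negating variables, or permuting them within a block.*
6. *Padding, in either direction: replacing 1-leaves by games with count 1 and 0-leaves by games with count 0. This includes adding Tseitin variables in the innermost block.*

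*The ∀-expansion of one variable is a step of spread 2 and overhead 0.*

*Proof.* In item 1, separate the plays of $S$ according to the value of the variable. For the join rule this is a bijection, because the two halves need only agree on the existential variables to the left of $y$, and these are fixed. In item 3, all table entries of the remaining Skolem functions are free, and each entry is visible on one play. In item 4, project each play to the variables of each factor. In item 5, apply the symmetry to each play. In item 6, extend or truncate the plays. In all these cases, each play of the image is forced by one play of $S$.

In item 2, let $S\in W(G_j)$. For each $j'\ne j$, some play of $S$ falsifies the matrix of $G_{j'}$. These $m-1$ plays determine $j$. Hence the natural bijection onto $W((G_1+G_2)+\dots+G_m)$ has spread 1 and overhead $m-1$. The intermediate sums are derived with identity maps.

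Expanding $u$ splits each Skolem function to the right of $u$ into its halves for $u=0$ and $u=1$. A play of the expanded QBF is forced by the two corresponding plays of $S$. ∎

### 3.3 From derivations to circuits

The next lemma explains the locality assigned to axioms.

**Lemma 7.** *Every model-tree $S$ of a game $G$ has a set of at most $\log_2\#G$ plays that is contained in no other model-tree.*

*Proof.* We use induction on $G$. If $\#G=1$, take the empty set. At a ∀-root, take the union of the sets for the children. At an ∃-root with $\#G\ge2$, consider the child chosen by $S$. If its count is 1, take any one play. Otherwise the set for the child is non-empty, so it also determines the choice at the root. ∎

A derivation defines a counting circuit: axioms become constants and steps become gates.

**Lemma 8.** *Let a derivation of $\Phi$ have locality $\lambda$, and let $T$ be the unfolding of its circuit. All constants of the circuit are below $2^\lambda$. There is a bijection $F:W(\Phi)\to W(T)$ such that every play of $F(S)$ is forced by at most $\lambda$ plays of $S$.*

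*Proof.* Locality never decreases along a derivation, which bounds the constants. We construct the bijection for each line $G$ by induction. For an axiom, any bijection works by Lemma 7.

For a step, apply its bijection and then the bijections of the premises. A play of the result lies in the unfolding of some premise $G_j$. It is forced by at most $\lambda(G_j)$ plays in $G_j$. We may take at least one such play, so that the branch of a sum is determined as well. These plays are in turn forced by at most $d\lambda(G_j)+k\le\lambda(G)$ plays of $S$. ∎

## 4 Lower bounds

### 4.1 Lifting counts to polynomials

Fix $f=\sum_{i\in I}z^{b_i}\neq0$ and a derivation of $\Gamma_{f,K}$ with $s$ Sum steps and locality $\lambda$. Throughout this subsection, assume that some integer $M$ satisfies
$$M\ge\max\{2,\ s+1,\ \lambda^2,\ \deg f,\ \log_2f(1)\}\qquad\text{and}\qquad K\ge10M^5.\tag{1}$$
Put $B=2^K$, and take $T$ and $F$ from Lemma 8.

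A **choice** is a child of an ∃-node of $T$. Every path contains at most $s+1\le M$ choices. For a choice $v$, let $q_v$ be the count of the subgame at $v$ divided by the count of the subgame at its parent. The values $q_v$ of the children of any ∃-node sum to 1.

A **partial model** is a set of choices that lies in some model-tree and contains every choice above any of its members. Imposing the choices of a partial model $P$ from the top down shows that
$$\big|\{S\in W(T):P\subseteq S\}\big|=f(B)\prod_{v\in P}q_v.\tag{2}$$

We will show that (2) remains true, for small $P$, when $B$ is replaced by a variable. For a set $Z$ of nodes of $T$, define
$$f_Z(z):=\sum_{i\in I}\Pr_{S\text{ uniform in cube }i}\big[Z\subseteq F(S)\big]\;z^{b_i}.$$
Cube $i$ has $B^{b_i}$ elements, so $f_Z(B)$ is the number of model-trees of $T$ that contain $Z$. Also $\deg f_Z\le M$ and $f_Z(1)\le2^M$.

**Claim 9.** *The polynomial $2^{M|Z|}f_Z$ has non-negative integer coefficients.*

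*Proof.* Fix a cube and a node $\nu$. If $\nu\in F(S)$, then a play of $F(S)$ passes through $\nu$. If not, then a play of $F(S)$ leaves the path to $\nu$ at an ∃-node, and no model-tree containing this play contains $\nu$. In both cases the play is forced by at most $\lambda$ plays of $S$, and hence, within the cube, by at most $\lambda$ bits.

By Fact 2, the event $\nu\in F(S)$ has a decision tree of depth at most $M$. So the event $Z\subseteq F(S)$ has one of depth at most $M|Z|$, and its probability is a multiple of $2^{-M|Z|}$. ∎

For each sum gate, fix one copy $\nu$ of it in $T$. For each of its two input wires $e$, let $\nu_e$ be the corresponding child of $\nu$, and define the rational function
$$r_e:=f_{\{\nu_e\}}/f_{\{\nu\}}.$$
The two functions of a gate sum to 1. Put $r_v:=r_e$ for every choice $v$ along a copy of $e$, and $r_v:=1/c$ for every choice below a constant $c$. In all cases $r_v(B)=q_v$.

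**Claim 10.** *If $P$ is a partial model with $|P|\le3M^4$, then $f_P=f\prod_{v\in P}r_v$.*

*Proof.* Let $t=|P|$, and write $r_v=\alpha_v/\beta_v$ with the numerator and denominator from its definition. Consider
$$2^{2tM}f_P\prod_{v\in P}\beta_v\qquad\text{and}\qquad 2^{2tM}f\prod_{v\in P}\alpha_v.$$
By Claim 9, both have non-negative integer coefficients. Their values at 1 are at most $2^{(3t+1)M}<B$, so all coefficients are below $B$. By (2), they agree at $B$. Since base-$B$ expansions are unique, they are the same polynomial. ∎

A whole model-tree can have far more than $3M^4$ choices. However, only a few of them can involve $z$. Call a sum gate **active** if its functions $r_e$ are not constant. Call a sum gate **live** if it, or some gate below it, is active.

**Claim 11.** *A model-tree contains at most $M$ copies of each live gate.*

*Proof.* Suppose it contains $M+1$ copies. None lies below another, as the circuit is acyclic. All leaves of $T$ are 1-leaves, so we can change the model-tree below these copies to contain $M+1$ copies of one active gate. Let $e$ be a wire of that gate.

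Let $P$ consist of the choices on the paths to these $M+1$ nodes. Obtain $P'$ by adding the choice along $e$ at each of them. Both are partial models of size at most $(M+1)M$, so Claim 10 gives
$$f_{P'}/f_P=r_e^{M+1}.$$
The left side is a quotient of non-zero polynomials of degree at most $M$. In lowest terms, the right side has a numerator or denominator of degree at least $M+1$. This is a contradiction. ∎

The next claim is the main step. Products over a model-tree range over its choices, and $\operatorname{ord}_p$ denotes the $p$-adic valuation.

**Claim 12.** *For every $S\in W(T)$, the function $U_S:=f\prod_{v\in S}r_v$ equals $(z/B)^b$ for some integer $b$.*

*Proof.* Let $P$ be the set of choices that $S$ makes at copies of live gates. It is a partial model, and $|P|\le M^2$ by Claim 11. By induction from the root, every model-tree $S'\supseteq P$ contains the same copies of live gates as $S$. Hence $r_v$ is the constant $q_v$ for every choice $v$ of $S'$ outside $P$.

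We show that $f_P$ is a monomial. By Claim 9, we can write
$$2^{M^3}f_P=z^b\big(\gamma+zH(z)\big),$$
where $H$ has non-negative integer coefficients and $\gamma$ is an integer with $1\le\gamma\le2^{2M^3}<B$. Put $\gamma':=\gamma+BH(B)$.

Let $p$ be an odd prime and $j=\operatorname{ord}_p\gamma$, so that $j<2M^3$. Suppose that $\operatorname{ord}_p\gamma'>j$. Extend $P$ to a model-tree $S'$ by taking, at each remaining ∃-node, a choice with $\operatorname{ord}_pq_v\le0$. Such a choice exists because the values $q_v$ at a node sum to 1. Only one model-tree contains all choices of $S'$, so (2) gives
$$f_P(B)\prod_{v\in S'\setminus P}q_v=1.$$
Since $\operatorname{ord}_pf_P(B)=\operatorname{ord}_p\gamma'>j$, the valuations of these $q_v$ are non-positive integers with sum below $-j$. Some set of at most $j+1$ of them already has sum below $-j$.

Add the corresponding choices, and all choices above them, to $P$. This gives a partial model $P'\subseteq S'$ with $|P'|\le M^2+M(j+1)\le3M^4$. By Claim 10,
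$$f_{P'}=f_P\prod_{v\in P'\setminus P}q_v.$$
The coefficient of $z^b$ in this polynomial has negative $p$-adic valuation, which contradicts Claim 9.

So $\operatorname{ord}_p\gamma'\le\operatorname{ord}_p\gamma$ for all odd $p$. Also $\operatorname{ord}_2\gamma'=\operatorname{ord}_2\gamma$, because $0<\gamma<B$. Thus $\gamma'$ divides $\gamma$, which forces $H=0$.

Now $U_S=f_P\prod_{v\in S\setminus P}q_v$ is a monomial of degree $b$, and $U_S(B)=1$ by (2). ∎

**Theorem 13** (Lifting). *Assume (1). There are integer weights $w_e$ on the input wires of the sum gates, and an integer $w_0$, such that*
$$f(2^Kz)=\sum_{S\in W(T)}z^{w(S)}.$$
*Here $w(S)$ is $w_0$ plus the total weight of all copies of wires in $S$.*

*Proof.* For a gate $g$, let $\sigma_g$ be the model-tree of its unfolding that always takes the first child. Put $\pi_g:=\prod_{v\in\sigma_g}r_v^{-1}$. For a constant $c$ we have $\pi_g=c$. For a product gate, $\pi_g$ is the product of the functions of its inputs.

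Let $g$ be a sum gate, and let $e$ be its wire from an input $h$. Take two model-trees $S,S'$ that contain the same copy of $g$ and differ only below it. Let $S$ continue with $\sigma_g$, and let $S'$ continue with $e$ and $\sigma_h$. By Claim 12,
$$r_e\,\pi_g/\pi_h=U_{S'}/U_S=(z/B)^{w_e}$$
for some integer $w_e$. The functions of the two wires $e,e'$ of $g$ sum to 1. Therefore
$$\pi_g=(z/B)^{w_e}\pi_h+(z/B)^{w_{e'}}\pi_{h'},$$
where $h'$ is the input on $e'$.

By induction, $\pi_g(Bz)$ is the sum of $z^{\text{weight}}$ over the model-trees of the unfolding of $g$. For the output gate, Claim 12 gives $f=(z/B)^{w_0}\pi_g$ for some integer $w_0$. Substituting $Bz$ for $z$ finishes the proof. ∎

In Example 1, the circuit is $1+2^K$. Weights 0 and 1 on its two wires give $1+2^Kz$.

### 4.2 A QBF family based on unique disjointness

Fix an explicit family of $D$-regular expander graphs, for a constant $D\ge3$ (see [11]). Each graph has vertices $\{0,\dots,n-1\}$ and edge set $E$. For a constant $\eta>0$, at least $\eta n$ edges leave every vertex set $U$ with $n/3\le|U|\le2n/3$. We call such a set **balanced**. From here to the end of the section, $n$ is sufficiently large and ranges over the sizes in this family.

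For $a\in\{0,1\}^n$, let
$$\varepsilon(a):=\sum_{\{j,k\}\in E}a_ja_k\qquad\text{and}\qquad\langle a\rangle:=\sum_ja_j4^j.$$
With $K:=2^{10n+4}$, define
$$\Phi_n:=\exists a\,\exists y\ \forall u\ \exists x\,.\ \big(y<(\varepsilon(a)-1)^2\big)\wedge\big(x\to u<K\langle a\rangle\big),$$
where $y$ has $n$ bits and $u$ has $12n+4$ bits. Then $\Phi_n=\Gamma_{f,K}$ for
$$f(z)=\sum_{a\in\{0,1\}^n}(\varepsilon(a)-1)^2\,z^{\langle a\rangle}.$$

The matrix has a Boolean circuit of size $O(n)$. Adding Tseitin variables in the last block gives an ∃∀∃-QBF whose matrix is a 3-CNF with $O(n)$ variables and clauses. By Proposition 6(6), this changes neither the locality nor the number of Sum steps, so we do not distinguish the two versions.

**Lemma 14.** *The count $\#\Phi_n$ has a $\{+,\times\}$-circuit with $O(n^3)$ gates, constructible in polynomial time.*

*Proof.* Put $B_j=2^{K4^j}$, so that $\#\Phi_n=\sum_a(\varepsilon(a)-1)^2\prod_jB_j^{a_j}$. For a product function $\psi(a)=\prod_j\psi_j(a_j)$, we have
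$$\sum_a\psi(a)\prod_jB_j^{a_j}=\prod_j\big(\psi_j(0)+\psi_j(1)B_j\big).\tag{3}$$
Let $m=|E|$ and $\bar a_j=1-a_j$. Then $\delta:=m-\varepsilon(a)$ satisfies
$$\delta=\sum_{\{j,k\}\in E,\ j<k}(\bar a_j+a_j\bar a_k)=D\sum_j\bar a_j-\varepsilon(\bar a).$$
Expanding $(m-1-\delta)^2$ gives
$$(\varepsilon(a)-1)^2=\delta^2+(m-1)\Big(2\varepsilon(\bar a)+(m-1-n)+\sum_j(1-2D\bar a_j)\Big).$$
Expand $\delta^2$ using the first expression for $\delta$, and note that $m-1-n\ge0$. The right side is then a sum of $O(n^2)$ product functions with non-negative integer coefficients of size $O(n^2)$. For these functions, each factor in (3) is $0$, $1$, $B_j$, $1+B_j$ or $B_j-c$, where $c=2D-1$. Terms equal to 0 are dropped.

Each $B_j$ has the form $2^{2^l}$ with $l=O(n)$, so repeated squaring computes all of them. The numbers $Y_l=2^{2^l}-c$ satisfy
$$Y_{l+1}=Y_l^2+2cY_l+(c^2-c),$$
and they are positive from some constant $l$ on. So all factors together cost $O(n)$ gates, and each term costs $O(n)$ more. ∎

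Let $\mathcal A:=\{a:\varepsilon(a)\ne1\}$. A **rectangle** for a vertex set $U$ is a set $R_1\times R_2\subseteq\{0,1\}^n$, where $R_1$ consists of assignments to $U$ and $R_2$ of assignments to its complement. It is balanced if $U$ is.

**Lemma 15.** *Suppose a counting circuit with $s$ sum gates has weights as in Theorem 13 for this $f$. Then $\mathcal A$ is a union of at most $2s+1$ balanced rectangles.*

*Proof.* Make all product gates binary. This does not affect the sum gates or the weights. Every model-tree $S$ has $w(S)=\langle a(S)\rangle$ for a unique $a(S)\in\mathcal A$, and every element of $\mathcal A$ arises in this way.

A *context* $\kappa$ of a gate $g$ is a model-tree with a marked copy of $g$, from which the part below this copy has been removed. Write $\kappa[\sigma]$ for the result of inserting a model-tree $\sigma$ of $g$. Weights are additive, and a sum of two numbers $\langle a\rangle$ has no carries in base 4. Hence, coordinate by coordinate,
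$$a(\kappa[\sigma])+a(\kappa'[\sigma'])=a(\kappa[\sigma'])+a(\kappa'[\sigma]).$$
So the difference $a_j(\kappa[\sigma])-a_j(\kappa[\sigma'])$ does not depend on $\kappa$. Let $V_g$ be the set of $j$ for which it is non-zero for some $\sigma,\sigma'$.

For $j\notin V_g$, the bit $a_j(\kappa[\sigma])$ depends only on $\kappa$. For $j\in V_g$, some $\sigma'$ gives the value 0 in every context, so the bit depends only on $\sigma$. The definition also gives the following properties.

- $V_g$ is empty for a constant.
- $V_g$ contains all coordinates for the output, since $\mathcal A$ contains the zero vector and the unit vectors.
- $V_h\subseteq V_g$ if $h$ is an input of $g$.
- $V_g=V_h\cup V_{h'}$ if $g=h\times h'$, since the two halves of $\sigma$ can be changed one at a time.

For each product gate, fix a wire to an input with the larger set $V_h$. Given $S$, walk down from the root, following $S$ at sum gates and the fixed wire at product gates. Stop at the first wire $e$, between a gate $g$ and its input $h$, with $|V_h|\le2n/3$. This wire is determined by the last sum wire on the walk, if there is one. So at most $2s+1$ wires occur as stopping wires.

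For a stopping wire $e$, let $R_e$ be the set of all $a(S)$ such that $S$ contains a copy of $e$. These sets have union $\mathcal A$. Any context of $h$ that ends in $e$ can be combined with any model-tree $\sigma$ of $h$, so $R_e$ is a rectangle for $V_h$. If $|V_h|\ge n/3$, it is balanced.

Otherwise $g$ is a sum gate, since at a product gate $|V_h|\ge|V_g|/2>n/3$. With $e$ fixed, the coordinates in $V_g$ then depend only on $\sigma$, while those outside $V_h$ do not depend on $\sigma$. So the coordinates in $V_g\setminus V_h$ are constant on $R_e$. Thus $R_e$ is a rectangle for every $U$ with $V_h\subseteq U\subseteq V_g$, and one such $U$ is balanced. ∎

**Lemma 16.** *A balanced rectangle $R\subseteq\mathcal A$ contains at most a $2^{-\Omega(n)}$ fraction of the vectors $a$ with $\varepsilon(a)=0$.*

*Proof.* Let $R$ be a rectangle for the balanced set $U$. Greedily select $k\ge\eta n/(4D^4)$ edges leaving $U$ that are pairwise at distance at least 4. The *block* of a selected edge consists of its endpoints and their neighbours. The blocks are disjoint, have at most $2D$ vertices each, and have no edges between them.

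Draw $a$ uniformly subject to $\varepsilon(a)=0$, and condition on its values outside the blocks. The blocks are then independent, and each is uniform over at most $4^D$ assignments. Call a block *quiet* if $a$ vanishes on it, except possibly at the two endpoints. Exactly three of the available assignments are quiet, so each block is quiet with probability at least $3\cdot4^{-D}$.

Condition further on which blocks are quiet and on the values in the other blocks. Suppose $j$ blocks are quiet. An assignment to their endpoints is a pair $(X,Y)$ of subsets of $\{1,\dots,j\}$, one for each side of the cut, and it gives $\varepsilon(a)=|X\cap Y|$. Our $a$ is uniform over the $3^j$ disjoint pairs. By Fact 3, at most $2^j$ of these lie in $R$. Therefore
$$\Pr[a\in R]\le\mathbb E\big[(2/3)^j\big]\le(1-4^{-D})^k=2^{-\Omega(n)}.\qquad∎$$

**Theorem 17.** *The ∃∀∃-QBFs $\Phi_n$ have $O(n)$ variables and clauses, and their counts have $\{+,\times\}$-circuits of size $O(n^3)$. Every local derivation of $\Phi_n$ with locality at most $2^n$ has $2^{\Omega(n)}$ Sum steps.*

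*Proof.* Only the lower bound remains. Let $s$ be the number of Sum steps. We may assume $s<4^n$. Then (1) holds with $M=4^n$, since $K=16M^5$. By Theorem 13 and Lemma 15, $\mathcal A$ is a union of at most $2s+1$ balanced rectangles. As $\mathcal A$ contains every $a$ with $\varepsilon(a)=0$, Lemma 16 gives $2s+1\ge2^{\Omega(n)}$. ∎

Both exponents are optimal up to constant factors. Branching derives $\Phi_n$ with locality 1 in $2^{O(n)}$ steps, and $\Phi_n$ is itself an axiom of locality $2^{O(n)}$.

**Corollary 18.** *Extend Q-MICE by inferences 1–6 of Proposition 6 and by axioms that state any correct count of at most $2^{n/2}$ bits. Also allow up to $n/4$ single-variable ∀-expansions on each path of the proof. Every proof for $\Phi_n$ in this system has $2^{\Omega(n)}$ lines. This holds however counts are represented, and without counting tautology proofs or absence of models proofs.*

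*Proof.* Suppose the proof has $L\le2^{n/4}$ lines. Each partition has at most $L$ premises with positive count. Proposition 6 therefore gives a local derivation with at most $L^2$ Sum steps and total overhead at most $L^2\le2^{n/2}$. Its locality is at most $2^{n/4}(2^{n/2}+2^{n/2})\le2^n$. By Theorem 17, $L^2\ge2^{\Omega(n)}$. ∎

## 5 Upper bounds

Locality can grow exponentially through nested steps of spread 2. Repeated ∀-expansion is one example, but it produces exponentially large lines. In this section, we show that nested steps of spread 2 defeat the lower bound even when all lines are small.

Every integer $N\ge0$ has a unique representation $N=\sum_{j<L}\delta_j2^j$ with digits $\delta_j\in\{1,2\}$. Indeed, the numbers $\delta_j-1$ are the bits of $N+1$ below its leading bit. Let $\mathrm{Nf}(N)$ be the Cube QBF with $\delta_j$ cubes of dimension $j$. Its count is $N$.

Call a family of cubes **gapless** if the dimensions that occur form an initial segment of the non-negative integers.

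**Lemma 19.** *Let $G$ be a Cube QBF with count $N$, given by a gapless family of at most $2^b$ cubes. There is a bijection $W(G)\to W(\mathrm{Nf}(N))$ with spread 1 and overhead 0 whose inverse has spread 1 and overhead $b$.*

*Proof.* Two cubes of dimension $j$ can be *glued* into one of dimension $j+1$ by prefixing their strings with 0 and 1, respectively. Original cubes have depth 0. A glued cube has depth one more than the deeper of its halves.

Process the dimensions in increasing order. At each dimension, set aside the one or two deepest cubes so that an even number remain. Sort the rest by decreasing depth and glue consecutive pairs. As the family is gapless, the cubes set aside are those of $\mathrm{Nf}(N)$.

Let $m_{j,h}$ be the number of cubes of dimension $j$ and depth at least $h$ when dimension $j$ is processed. If $m_{j,h}>0$, at least one of these is set aside, and the others lie in at most $\lceil(m_{j,h}-1)/2\rceil$ pairs. Hence $m_{j+1,h+1}\le m_{j,h}/2$. Since $m_{j,0}\le2^b$, no depth exceeds $b$.

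The resulting bijection prefixes each string with at most $b$ bits. The old index determines the new index and the prefix. Conversely, the new index and at most $b$ leading bits determine the old index. All other bits are copied. ∎

**Theorem 20.** *Let $\Phi$ be a true QBF with a CNF matrix and $n$ variables, $m$ of them universal. Suppose $\#\Phi$ has a $\{+,\times\}$-circuit with $s$ gates. Then $\Phi$ has a local derivation with $s+n+O(1)$ lines such that:*

- *every line is a QBF with a CNF matrix, of size polynomial in $|\Phi|+s$;*
- *every axiom has count 1, and every step has at most two premises;*
- *$m$ steps have spread 2 and overhead 0, and all others have spread 1 and overhead $O(n)$.*

*Proof.* All numbers below are at most $2^{2^n}$, so their normal forms have $2^{O(n)}$ cubes.

The model-trees of $\mathrm{Nf}(N_1)+\mathrm{Nf}(N_2)$ form a gapless family of cubes. So do those of $\mathrm{Nf}(N_1)\times\mathrm{Nf}(N_2)$, if we pair the indices and concatenate the strings. Concatenation has spread 2, as it needs one play from each factor, and its inverse has spread 1. For $\circ\in\{+,\times\}$, Lemma 19 now gives a bijection
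$$W\big(\mathrm{Nf}(N_1)\circ\mathrm{Nf}(N_2)\big)\to W\big(\mathrm{Nf}(N_1\circ N_2)\big).\tag{4}$$
It has overhead 0, with spread 1 for $+$ and spread 2 for $\times$. In both cases its inverse has spread 1 and overhead $O(n)$.

Start from the axiom $\mathrm{Nf}(1)$ and follow the circuit, using the inverse of (4) at each gate. This derives $\mathrm{Nf}(\#\Phi)$.

Next, let $G_j$ be obtained from the assignment tree of $\Phi$ by replacing each subgame at depth $j$ with the normal form of its count. Then $G_0=\mathrm{Nf}(\#\Phi)$, and $G_n$ is a padding of $\Phi$. Applying (4) below all nodes of depth $j$ at once gives a bijection $W(G_{j+1})\to W(G_j)$. A play passes through only one such node. So this bijection has overhead 0, and its spread is 1 or 2 according to whether variable $j+1$ is existential or universal. This derives $G_1,\dots,G_n$, and then $\Phi$.

It remains to bound the size of the lines. Each line is a QBF with $O(n)$ variables. Evaluating its matrix requires digits of a gate value or of the count of a subgame of $\Phi$. Addition and multiplication are computable in logarithmic space. Recomputing bits on demand, through at most $n+s+1$ levels, therefore evaluates the matrix in space polynomial in $|\Phi|+s$.

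Encode this deterministic computation by the usual halving construction [15]. The ∃-player names the middle configuration, the ∀-player selects a half with one bit, and the ∃-player must copy the endpoints of that half. This repeats until a single machine step remains. The middle configuration is unique, so this game has count 1 if the machine accepts and count 0 otherwise. Together with Tseitin variables, it is a padding of the line, and so leaves spread and overhead unchanged. ∎

The number of lines is optimal up to the additive term $n+O(1)$, because a derivation with axioms of count 1 and at most two premises per step is itself a $\{+,\times\}$-circuit for the count.

By Lemma 14 and Theorem 20, $\Phi_n$ has a polynomial-size derivation with $12n+4$ nested steps of spread 2. Suppose instead that only $n/4$ such steps may be nested, with the same axioms and the same bounds on the other steps. Then any derivation with at most $2^{n/4}$ lines has locality at most $2^n$, so Theorem 17 forces $2^{\Omega(n)}$ lines.

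## 6 Discussion and Future Work

Succinct integers remove the trivial lower bounds for Q-MICE, and decomposition and caching give it more ways to reuse work. Corollary 18 shows that an exponential lower bound remains, even for a count that has a small circuit. By Theorem 17, a system with short proofs for $\Phi_n$ must reach exponential locality or go beyond sum and product rules.

One candidate is subtraction, which CPOG [3] provides for #SAT through negation. Our proof uses positivity throughout, and we have no lower bound for systems that subtract counts. Another candidate is induction over exponentially many cases, as in CLIP [9], applied to succinctly written counts.

The steps in Theorem 20 are semantic, and we do not claim that they can be checked in polynomial time. It would be interesting to find checkable rules of spread 2 that give short proofs for $\Phi_n$.

Finally, ∀∃-QBFs need no Sum steps in our model, but their natural derivations use exponentially many axioms. We leave open whether some of them need exponentially many lines at polynomial locality.
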